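\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\begin{document}
\title{Identifying Hidden Markov Models by detours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of Burgarth's theorem that a combinatorially symmetric Markov chain, in discrete or continuous time, is determined by its dynamics on a zero forcing set. The proof rests on one observation: a visit to a hidden state becomes visible when a detour through the state that forces it is inserted, and the detour multiplies probabilities by a known constant.
\end{abstract}
\maketitle

\section{Introduction}
A Hidden Markov Model describes a Markov chain of which only a part can be seen. In the model considered here, the observer knows which transitions are possible and recognises some of the states, while all other states look alike. The question is whether this is enough to find the transition probabilities.

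Burgarth~\cite{burgarth} proved that it is, provided the transition matrix $P$ is combinatorially symmetric and the observed states form a zero forcing set of its graph. His proof is by elimination. Whenever a state $k$ forces a state $\ell$, it solves a row sum for $P_{k\ell}$, and then three families of Chapman--Kolmogorov equations for $(P^n)_{\ell i}$, $(P^n)_{i\ell}$ and $(P^n)_{\ell\ell}$, each using quantities found earlier. For symmetric matrices, similar eliminations were carried out by Burgarth and Maruyama~\cite{gateway} on eigenvectors, and by van Waarde, Tesi and Camlibel~\cite{waarde} on matrix powers. We know of no other proof of Burgarth's theorem.

We keep the induction along the forcing process, but apply it to probabilities of words, the classical tool for functions of Markov chains~\cite{bk,gilbert}. Recognisable states also serve as reference points inside words in Nguyen's recent work on graph reconstruction~\cite{nguyen}. The closest relative of our argument is in control theory: Burgarth, D'Alessandro, Hogben, Severini and Young~\cite[Theorem 4.1]{control} use commutators to generate the projection onto a forced vertex from a symmetric matrix and the projections onto earlier vertices.

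We show that the four eliminations can be replaced by one substitution (Lemma~\ref{detour}). If $\ell$ is the only hidden neighbour of $k$, then the observation `hidden, $k$, hidden' can only come from the path $\ell,k,\ell$. It can therefore stand in for $\ell$, wherever and however often $\ell$ occurs. The resulting proof is constructive (Theorem~\ref{discrete}) and also covers continuous time (Theorem~\ref{continuous}). As a by-product, words give a short proof of the conjecture in~\cite{burgarth} about the penta-sun (Proposition~\ref{sun}).

\section{Setup}
Let $V$ be a finite set of states and let $P=(P_{ij})_{i,j\in V}$ be a real matrix whose rows sum to $1$. The case of interest is the transition matrix of a discrete-time Markov chain, but allowing negative entries will save work in Section~\ref{ct}.

\begin{defn}[Combinatorial symmetry~\cite{maybee}]
We call $P$ combinatorially symmetric if $P_{ij}$ and $P_{ji}$ are always both zero or both non-zero. Its graph $\mathcal{G}(P)$ has vertex set $V$, and distinct states $i,j$ are neighbours when $P_{ij}\neq0$.
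\end{defn}

\begin{defn}[Zero forcing~\cite{aim,relaxation}]
Given $B\subseteq V$, a state $k\in B$ forces $\ell$ if $\ell$ is its only neighbour outside $B$. A set is zero forcing if it can be enlarged to $V$ by adding forced states one at a time. The least size of such a set is the zero forcing number.
\end{defn}

Let $A\subseteq V$ be the set of observed states. As in~\cite{burgarth}, the graph is given, and the \emph{observed dynamics} are the numbers
\[
(P^n)_{ab},\qquad a,b\in A,\quad n\ge1 .
\]
For a Markov chain with connected graph these can be estimated from one trajectory. Wait for a visit to the recurrent state $a$, record whether the chain is at $b$ after $n$ further steps, and repeat. By the strong Markov property, the trials are independent with success probability $(P^n)_{ab}$.

We call a quantity \emph{known} if it is obtained from the observed dynamics by finitely many arithmetic operations, chosen according to the graph and $A$ alone.

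\section{Main result}
A \emph{word} is a string $w=w_0w_1\cdots w_n$ whose letters are sets of states, the first letter being a single state. We write $i$ for the letter $\{i\}$, and put
\[
p(w)=\sum_{x_0\in w_0,\,\dots,\,x_n\in w_n}P_{x_0x_1}\cdots P_{x_{n-1}x_n}.
\]
For a Markov chain started at $w_0$, this is the probability of being in $w_t$ at each time $t\le n$. Below, $u$ is any word and $v$ is any string of letters, possibly empty.

\begin{lemm}[Detour]\label{detour}
Let $W\subseteq V$, and let $k\notin W$ be a state whose only neighbour in $W$ is $\ell$, with $P$ combinatorially symmetric. Then
\begin{equation}\label{key}
p(u\,\ell\,v)=\frac{p(u\;WkW\;v)}{p(kWk)}.
\end{equation}
\end{lemm}
\begin{proof}
A step between $k$ and $W$, in either direction, is a step between $k$ and $\ell$. So the paths contributing to $p(u\,WkW\,v)$ are those contributing to $p(u\,\ell\,v)$, with the detour $\ell\to k\to\ell$ inserted. This multiplies each term by $P_{\ell k}P_{k\ell}=p(kWk)\neq0$.
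\end{proof}

\begin{thm}[Burgarth]\label{discrete}
Let $P$ be combinatorially symmetric with row sums $1$. If $A$ is a zero forcing set of $\mathcal{G}(P)$, then every entry of $P$ is known. In particular, the observed dynamics determine $P$ uniquely.
\end{thm}
\begin{proof}
Call a set $B$ \emph{readable} if $p(w)$ is known whenever each letter of $w$ is either $V$ or a state in $B$. The set $A$ is readable: cutting such a word at its states writes $p(w)$ as a product of numbers $(P^n)_{ab}$, since a final run of letters $V$ contributes $1$. For instance, $p(aVVbaV)=(P^3)_{ab}P_{ba}$.

Suppose that $B$ is readable and $k\in B$ forces $\ell$. We may also allow the letter $W=V\setminus B$, because
\[
p(uWv)=p(uVv)-\sum_{b\in B}p(ubv)
\]
removes its occurrences one at a time. We may then allow the letter $\ell$ as well, because~\eqref{key} removes its occurrences in the same way; for a word beginning with $\ell$, first write $p(\ell v)=p(k\ell v)/p(kW)$. Hence $B\cup\{\ell\}$ is readable.

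As $A$ is zero forcing, $V$ is readable, and so $P_{ij}=p(ij)$ is known for all $i,j$.
\end{proof}

\begin{corr}
The number of observed states needed to identify a combinatorially symmetric Markov chain is at most the zero forcing number of its graph.
\end{corr}

\section{Discussion of requirements}
Combinatorial symmetry makes the detour possible and unambiguous, and the row sums are used only to start the induction. Neither connectedness nor positivity is needed. Unwinding the proof gives explicit formulas. For example, on the path with consecutive states $1,2,3$, with $A=\{1\}$ and $W=\{2,3\}$,
\[
P_{22}=\frac{p(122)}{p(1W)}=\frac{p(1\;W1W\;W1W)}{p(1W)\,p(1W1)^2},
\]
and every word on the right can be seen by the observer. Repeated substitution makes words long, so the gain is in the argument: we claim no computational advantage over the recursion in~\cite{burgarth}.

Zero forcing is not necessary for identification. The penta-sun $H_5$ is the cycle $2,3,4,8,7$ with leaves $1,6,5,10,9$ attached in this order. Its zero forcing number is $3$, and the following was conjectured in~\cite[Section 4]{burgarth} on the basis of computer experiments. It is not needed for either theorem, and its proof does use positivity.

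\begin{prop}\label{sun}
A combinatorially symmetric discrete-time Markov chain with graph $H_5$ is uniquely determined by its observed dynamics on $A=\{9,10\}$.
\end{prop}
\begin{proof}
The states $7,8,2,4$ are forced in turn. By the proof of Theorem~\ref{discrete}, $p(w)$ is known for all words in the letters $2,4,7,8,9,10$ and $W=\{1,3,5,6\}$. Let $N$ be the submatrix of $P$ on $\{3,6\}$, and put
\[
g_n=(N^n)_{33},\qquad x=P_{11},\qquad \alpha=P_{23}P_{32},\qquad \beta=P_{21}P_{12}.
\]
Writing $W^m$ for a run of $m$ letters $W$, we have for $n\ge0$
\[
p(2\,W^{n+1}\,4)=P_{23}P_{34}\,g_n,\qquad p(2\,W^{n+1}\,2)=\alpha g_n+\beta x^n .
\]
Since $g_0=1$, the first equation determines every $g_n$, hence $P_{33}=g_1$ and $P_{36}P_{63}=g_2-g_1^2$.

Let primes refer to another such chain with the same observed dynamics. The second equation gives
\[
d_n:=(\alpha-\alpha')g_n=\beta'(x')^n-\beta x^n .
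\]
Computing $d_0d_2-d_1^2$ from each expression yields
\[
(\alpha-\alpha')^2P_{36}P_{63}=-\beta\beta'(x-x')^2 .
\]
As $P_{36}P_{63}$ and $\beta\beta'$ are positive, $\alpha=\alpha'$ and $x=x'$. Then $d_0=0$ gives $\beta=\beta'$.

We now obtain in turn $P_{12}=1-x$, $P_{21}=\beta/P_{12}$, $P_{23}=1-P_{21}-P_{22}-P_{27}$ and $P_{32}=\alpha/P_{23}$. By the mirror symmetry of the graph, $P_{55},P_{54},P_{45},P_{43},P_{34}$ are determined too. Finally, the sum of row $3$ gives $P_{36}$, the known product gives $P_{63}$, and $P_{66}=1-P_{63}$.
\end{proof}

\section{Continuous time Markov chains}\label{ct}
A continuous-time chain is given by a rate matrix $Q$ with non-negative off-diagonal entries and row sums $0$. Combinatorial symmetry and the graph $\mathcal{G}(Q)$ are defined as before. The observed dynamics are now the functions $t\mapsto(e^{tQ})_{ab}$ on $t\ge0$, for $a,b\in A$. As in~\cite{burgarth}, we differentiate them at $t=0$.

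\begin{thm}[Burgarth]\label{continuous}
Let $Q$ be a combinatorially symmetric rate matrix. If $A$ is a zero forcing set of $\mathcal{G}(Q)$, then the observed dynamics determine $Q$ uniquely.
\end{thm}
\begin{proof}
The matrix $P=I+Q$ is combinatorially symmetric, has row sums $1$, and has the same graph as $Q$. For $a,b\in A$, the observed dynamics determine
\[
(P^n)_{ab}=\left.\frac{d^n}{dt^n}\Big(e^{t}\,(e^{tQ})_{ab}\Big)\right|_{t=0}.
\]
By Theorem~\ref{discrete} they determine $P$, and hence $Q$.
\end{proof}

\end{document}
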